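# A short proof of the complexity bound for subsampled cubic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Gonçalves' iteration-complexity theorem for the subsampled Cubic Regularization Method (CRM), with the original algorithm, hypotheses and constants. The proof estimates no Hessian sampling error. It checks the acceptance of one trial per iteration and then averages the sampled decreases. The oracle bound, global convergence and a second-order bound follow in a few lines. The argument also avoids an estimate of the regularization parameters that is used in the original proof and is false as stated.

## 1 Introduction

We study the minimization of a finite sum,

$$\min_{x\in\mathbb R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x), \tag{1}$$

whose terms are twice differentiable and need not be convex, and whose infimum $f^*$ is finite. When $d$ is large, it is cheaper to work with the averages

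$$f_{\mathcal G}(x):=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}f_i(x),\qquad \emptyset\ne\mathcal G\subset\{1,\dots,d\}. \tag{2}$$

The CRM [10, 12] computes its steps from a quadratic Taylor polynomial with a cubic penalty. Nesterov and Polyak [12] showed that, if the Hessian is Lipschitz continuous, it finds a gradient of norm at most $\epsilon$ within $\mathcal O(\epsilon^{-3/2})$ iterations. Subsampled versions are analyzed in [1, 6, 11], and subsampled trust-region methods with deterministic guarantees in [7].

Our subject is the method of Gonçalves [5], which subsamples the function, the gradient and the Hessian. As in the finite-difference method of [8], it adjusts the regularization and the Hessian accuracy together. The main result, [5, Theorem 2.4], bounds the number of iterations needed to reach $\|\nabla f_{\mathcal G_t}(x_{t+1})\|\le\epsilon$ when the errors in the function values tend to zero on average. The only proof known to us is the original one. It uses a perturbation lemma for inexact Hessians, a bound on the regularization parameters obtained by cases and contradiction, and summation estimates for the steps and the gradients. The related analysis in [4] also starts from perturbation lemmas and bounds the parameters in the same way.

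Here the theorem is derived from one short lemma, by means of three simplifications.

1. We check only the first trial whose parameter reaches a fixed threshold. Its Hessian sample is all of $\mathcal G_t$, so no perturbation lemma is needed.
2. This one check gives both the termination of the inner loop and the parameter bound, with no argument by contradiction.
3. We average the sampled decreases themselves, so no sums of powers of steps or gradients appear. The iteration with the smallest decrease serves for both first- and second-order stationarity.

The tools are not new. Combining Taylor's inequalities with a telescoping sum goes back to [12]. One-step inequalities between the decrease and the new gradient appear, for example, in [3, Theorem 2.1] and [4, Theorem 2.4]. The averaged error condition comes from Grapiglia and Sachs [9]. Our contribution is the shorter argument, which also closes a gap: the parameter bound of [5, Lemma 2.2] can fail (Example 3.1), yet we obtain the constants of the theorem unchanged. All references to [5] concern the preprint of November 16, 2022. We have not compared our argument with later versions of it, or with the proofs for the different method of [6].

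Section 2 contains the method and the proof, and Subsection 2.1 treats second-order points. Section 3 gives two examples concerning statements in [5], and Section 4 concludes.

## 2 The subsampled cubic regularization method

We first recall the method of [5], written with a single trial parameter $s$.

**Algorithm 1 (Subsampled-CRM).**

**Step 0.** Fix $x_0\in\mathbb R^n$, $\theta\ge0$, $\sigma_0>0$ and $\emptyset\neq\mathcal H_0\subset\mathcal G_0\subset\{1,\dots,d\}$. Put $t:=0$.

**Step 1.** Pick $\mathcal H_t\subset\mathcal G_t$ with $|\mathcal H_t|\ge|\mathcal H_0|$. Put $\mathcal H:=\mathcal H_t$ and $s:=\max\{\sigma_t/2,\sigma_0\}$.

**Step 2.** Writing $r:=\|y-x_t\|$, form the model

$$M(y):=f_{\mathcal G_t}(x_t)+\langle\nabla f_{\mathcal G_t}(x_t),y-x_t\rangle+\frac12\langle\nabla^2f_{\mathcal H}(x_t)(y-x_t),y-x_t\rangle+\frac s3r^3, \tag{3}$$

and find a trial point $y$ with

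$$M(y)\le f_{\mathcal G_t}(x_t),\qquad \|\nabla M(y)\|\le\theta\min\{r^2,\|\nabla f_{\mathcal G_t}(x_t)\|\}. \tag{4}$$

**Step 3.** Accept the trial and go to Step 4 if

$$f_{\mathcal G_t}(x_t)-f_{\mathcal G_t}(y)\ge\frac s6r^3\quad\text{and}\quad\|\nabla f_{\mathcal G_t}(y)\|\le\Big(\frac{3s}2+\sigma_0+\theta\Big)r^2. \tag{5}$$

Otherwise double $s$, then pick $\mathcal H\subset\mathcal G_t$ with $|\mathcal H|=\min\{\lceil s\rceil|\mathcal H_t|,|\mathcal G_t|\}$, and return to Step 2.

**Step 4.** Put $x_{t+1}:=y$ and $\sigma_{t+1}:=s$. Pick $\mathcal G_{t+1}$ with $|\mathcal G_{t+1}|\ge|\mathcal G_0|$, increase $t$ by one, and return to Step 1.

We make three comments. (i) The notation of [5] is recovered by setting $2s=2^i\sigma_t$. There the search starts at the least $i\ge0$ with $2^i\sigma_t\ge2\sigma_0$. This agrees with Step 1 because every $\sigma_t$ lies in $\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$. (ii) Conditions of the type (4) are used in [2, 8]. They hold at any global minimizer of the coercive function $M$, so Step 2 can always be carried out. (iii) All results below hold for every admissible choice of samples and trial points.

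As in [5], we assume throughout:

**(A1)** Each $f_{\mathcal G}$ in (2) has an $L$-Lipschitz continuous Hessian on $\mathbb R^n$.

Let $Q$ be the quadratic Taylor polynomial of $f_{\mathcal G}$ at $x$. The difference $f_{\mathcal G}-Q$ and its gradient vanish at $x$, and its Hessian at $y$ has norm at most $L\|y-x\|$. Integrating twice along the segment from $x$ to $y$ gives the usual inequalities

$$\|\nabla f_{\mathcal G}(y)-\nabla Q(y)\|\le\frac L2\|y-x\|^2,\qquad |f_{\mathcal G}(y)-Q(y)|\le\frac L6\|y-x\|^3. \tag{6}$$

We use the constants of [5],

$$\sigma_{max}:=\max\Big\{2(L+3\sigma_0),\frac d{|\mathcal H_0|}\Big\},\qquad C:=\frac{3\sigma_{max}}2+\sigma_0+\theta, \tag{7}$$

and denote the sampled decrease and the sampling error by

$$\Delta_t:=f_{\mathcal G_t}(x_t)-f_{\mathcal G_t}(x_{t+1}),\qquad \nu_t:=\max_{x\in\{x_t,x_{t+1}\}}|f_{\mathcal G_t}(x)-f(x)|. \tag{8}$$

By (5), $\Delta_t\ge0$. The only auxiliary result we need says that a small decrease forces a small gradient.

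**Lemma 2.1.** *Every iteration $t$ of Algorithm 1 ends after finitely many trials, with $\sigma_{t+1}<2\sigma_{max}$ and*

$$\|\nabla f_{\mathcal G_t}(x_{t+1})\|\le C\,(6\Delta_t/\sigma_0)^{2/3}. \tag{9}$$

*Proof.* Assume inductively that $\sigma_t<2\sigma_{max}$, which is true for $t=0$. The first trial then has $s<\sigma_{max}$. Unless the search stops earlier, doubling leads to a trial with $\sigma_{max}\le s<2\sigma_{max}$. This trial follows a rejection and has $s|\mathcal H_t|\ge d$, so Step 3 has set $\mathcal H=\mathcal G_t$. Thus $M=Q+sr^3/3$, where $Q$ is the quadratic Taylor polynomial of $f_{\mathcal G_t}$ at $x_t$. By (6), (4) and $L\le s$,

$$\begin{aligned}
f_{\mathcal G_t}(y)&\le M(y)+\Big(\frac L6-\frac s3\Big)r^3\le f_{\mathcal G_t}(x_t)-\frac s6r^3,\\
\|\nabla f_{\mathcal G_t}(y)\|&\le\|\nabla M(y)\|+\Big(\frac L2+s\Big)r^2\le\Big(\frac{3s}2+\theta\Big)r^2.
\end{aligned}$$

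So this trial is accepted, which completes the induction.

Any accepted trial therefore has $\sigma_0\le s<2\sigma_{max}$. Since $\sigma_0\le\sigma_{max}/6$, we have $\sigma_0^2s\le\sigma_{max}^3$, that is, $s\le\sigma_{max}(s/\sigma_0)^{2/3}$. As $s/\sigma_0\ge1$, the two tests in (5) give

$$\|\nabla f_{\mathcal G_t}(x_{t+1})\|\le C\,(s/\sigma_0)^{2/3}r^2=C\,(sr^3/\sigma_0)^{2/3}\le C\,(6\Delta_t/\sigma_0)^{2/3}.\qquad\square$$

We can now prove the main theorem, [5, Theorem 2.4].

**Theorem 2.2 (Iteration-complexity bound).** *Suppose that a run of Algorithm 1 satisfies*

$$\lim_{T\to\infty}\frac1T\sum_{t=0}^{T}\nu_t=0. \tag{10}$$

*For $\epsilon>0$, let $T_0(\epsilon)$ be any non-negative integer (one exists by (10)) such that*

$$\frac1T\sum_{t=0}^{T-1}\nu_t\le\frac{\sigma_0\epsilon^{3/2}}{24\,C^{3/2}}\quad\text{for all positive integers }T\ge T_0(\epsilon). \tag{11}$$

*Then every positive integer*

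$$T\ge\max\Big\{\frac{12(f(x_0)-f^*)\,C^{3/2}}{\sigma_0}\,\epsilon^{-3/2},\;T_0(\epsilon)\Big\} \tag{12}$$

*satisfies*

$$\min_{0\le t<T}\|\nabla f_{\mathcal G_t}(x_{t+1})\|\le\epsilon. \tag{13}$$

*Proof.* By (8), $\Delta_t\le f(x_t)-f(x_{t+1})+2\nu_t$. Hence

$$\frac1T\sum_{t=0}^{T-1}\Delta_t\le\frac{f(x_0)-f^*}T+\frac2T\sum_{t=0}^{T-1}\nu_t. \tag{14}$$

By (11) and (12), each term on the right is at most $\frac{\sigma_0}{12}(\epsilon/C)^{3/2}$. So $6\Delta_t/\sigma_0\le(\epsilon/C)^{3/2}$ for some $t<T$, and (9) gives (13). $\square$

This completes the proof of the main result. The rest of the section records consequences of (9) and of (14), which holds for every $T\ge1$.

**Remark 2.3.** The same proof gives a better constant. The second paragraph of the proof of Lemma 2.1 works with $\beta:=(2\sigma_0^2\sigma_{max})^{1/3}$, because $\sigma_0^2s\le\beta^3$. So $C$ may be replaced by $3\beta/2+\sigma_0+\theta$ in (9), (11) and (12). For fixed $\sigma_0$ and $\theta$, the first term in (12) then grows like $\sigma_{max}^{1/2}$ instead of $\sigma_{max}^{3/2}$.

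An *oracle call* is one evaluation of a sampled function, gradient or Hessian.

**Corollary 2.4.** *If $\sum_t\nu_t<\infty$, then (13) holds for every positive integer*

$$T\ge\frac{12\,C^{3/2}}{\sigma_0}\max\Big\{f(x_0)-f^*,\;2\sum_{t=0}^\infty\nu_t\Big\}\,\epsilon^{-3/2}. \tag{15}$$

*The first $T$ iterations use at most $8T+3\log_2(\sigma_{max}/\sigma_0)$ oracle calls. Thus (13) is reached within $\mathcal O(\epsilon^{-3/2})$ calls.*

*Proof.* Under (15), each term on the right of (14) is again at most $\frac{\sigma_0}{12}(\epsilon/C)^{3/2}$, and (13) follows as before.

If iteration $t$ makes $k_t$ trials, it uses at most $2+3k_t$ calls, and $\sigma_{t+1}=2^{k_t-1}\max\{\sigma_t/2,\sigma_0\}$. Hence $k_0=1+\log_2(\sigma_1/\sigma_0)$ and $k_t\le2+\log_2(\sigma_{t+1}/\sigma_t)$. Summing and using $\sigma_T<2\sigma_{max}$ gives $\sum_{t<T}k_t\le2T+\log_2(\sigma_{max}/\sigma_0)$, which yields the stated count. $\square$

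The last sentence of [5, Corollary 2.6] states this oracle bound for $\nabla f_{\mathcal G_t}(x_t)$ in place of $\nabla f_{\mathcal G_t}(x_{t+1})$. Example 3.2 shows that the index cannot be shifted in this way.

The next statement contains [5, Theorem 2.7].

**Corollary 2.5 (Global convergence).** *If (10) holds, and in particular if $\nu_t\to0$, then $\liminf_t\|\nabla f_{\mathcal G_t}(x_{t+1})\|=0$. If $\sum_t\nu_t<\infty$, then $\|\nabla f_{\mathcal G_t}(x_{t+1})\|\to0$.*

*Proof.* By (14), we have $\liminf_t\Delta_t=0$ in the first case and $\sum_t\Delta_t<\infty$ in the second. Apply (9). $\square$

### 2.1 Second-order iteration-complexity analysis

The second-order variant in [5] adds to (4) the requirement

$$\nabla^2f_{\mathcal H}(x_t)\succeq-(s+\theta)\,rI, \tag{16}$$

which holds at every global minimizer of $M$ by [12, Proposition 1]. It also adds to (5) the test

$$-\lambda_{min}\big(\nabla^2f_{\mathcal G_t}(y)\big)\le(s+\theta+\sigma_0+L)\,r. \tag{17}$$

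The corresponding formulas in [5] contain an unspecified parameter $\sigma$. We read it as the current weight $2s$ in the test and as $2\sigma_{max}$ in the complexity constants. With this reading, the following result has the constants of [5, Theorem 2.9]. Its conclusion concerns $f_{\mathcal G_t}$ at $x_{t+1}$, as in (13).

**Theorem 2.6.** *Run Algorithm 1 with (16) and (17) added. For $\epsilon_g,\epsilon_H>0$, put*

$$D:=\sigma_{max}+\theta+\sigma_0+L,\qquad\eta:=\sigma_0\min\{(\epsilon_g/C)^{3/2},(\epsilon_H/D)^3\}.$$

*If a positive integer $T$ satisfies $T\ge12(f(x_0)-f^*)/\eta$ and $\frac1T\sum_{t<T}\nu_t\le\eta/24$, then for some $t<T$,*

$$\|\nabla f_{\mathcal G_t}(x_{t+1})\|\le\epsilon_g\quad\text{and}\quad\lambda_{min}\big(\nabla^2f_{\mathcal G_t}(x_{t+1})\big)\ge-\epsilon_H.$$

*For summable $\{\nu_t\}$, this takes $\mathcal O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ oracle calls.*

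*Proof.* When $\mathcal H=\mathcal G_t$, (16) and (A1) imply (17). So Lemma 2.1 and (14) remain valid. An accepted trial has $\sigma_0s^2\le\frac46\sigma_{max}^3$, and hence $s\le\sigma_{max}(s/\sigma_0)^{1/3}$. By (17) and (5),

$$-\lambda_{min}\big(\nabla^2f_{\mathcal G_t}(x_{t+1})\big)\le D\,(sr^3/\sigma_0)^{1/3}\le D\,(6\Delta_t/\sigma_0)^{1/3}.$$

By (14), some $t<T$ has $6\Delta_t\le\eta$. For this $t$, the last display and (9) give both conclusions. The trials are counted as in Corollary 2.4, and each costs one more oracle call. $\square$

## 3 Examples

The first example shows that the bound $\sigma_t\le\sigma_{max}$ of [5, Lemma 2.2] can fail, which is why Lemma 2.1 has $2\sigma_{max}$.

**Example 3.1.** Let $n=1$, $d=3$, $f_1(x)=f_2(x)=-x$ and $f_3(x)=6x^2-x$, so that $f(x)=2x^2-x$. Take $x_0=0$, $\theta=0$, $\sigma_0=1/4$, $\mathcal G_0=\{1,2,3\}$ and $\mathcal H_0=\{1\}$. Assumption (A1) holds with $L=1/2$, and then $\sigma_{max}=3$.

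The trials $s=\frac14,\frac12,1,2$ use Hessian samples of sizes $1,1,1,2$, which we choose inside $\{1,2\}$. In each of them $M(y)=-y+s|y|^3/3$, so $y=s^{-1/2}>1/2$ and $f(y)>f(0)$. All four trials are rejected, and therefore $\sigma_1\ge4>\sigma_{max}$.

The second example shows that the $\mathcal O(\epsilon^{-3/2})$ bound fails for the sampled gradient at $x_t$.

**Example 3.2.** Let $n=d=2$, $f_i(x)=\frac12\langle e_i,x\rangle^2$ for the standard basis $e_1,e_2$, and $\sigma_0=\theta=1$. Let $j_t$ alternate between $1$ and $2$, and put

$$\mathcal G_t=\mathcal H_t=\{j_t\},\qquad x_t=a_te_{j_t},\qquad a_t=\tfrac12(t+1)^{-3/5}.$$

We check that this is a run of Algorithm 1 with $s=1$ throughout. At $y=x_{t+1}$, both $f_{\mathcal G_t}$ and its gradient vanish. Also $r^2\le2a_t^2\le a_t$ and $r<3/4$. Hence

$$M(y)=\frac{r^3}3\le\frac{a_t^2}2=f_{\mathcal G_t}(x_t),\qquad\|\nabla M(y)\|=r^2\le a_t=\|\nabla f_{\mathcal G_t}(x_t)\|,$$

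so (4) and (5) hold. The errors $\nu_t=a_t^2/4$ are summable. Nevertheless, $\|\nabla f_{\mathcal G_t}(x_t)\|\le\epsilon$ requires $t+1\ge(2\epsilon)^{-5/3}$.

## 4 Final remarks

The complexity theorem of [5] follows, with its stated constants, from two inequalities: (9) bounds the new sampled gradient by the sampled decrease, and (14) bounds the average decrease. The proof uses (A1) only for the samples $\mathcal G_t$ that actually occur. It uses nothing about the model matrix except that it equals $\nabla^2f_{\mathcal G_t}(x_t)$ once the search reaches $s\ge\sigma_{max}$, so arbitrary symmetric matrices may be used below that threshold. The local convergence analysis of [5] rests on further hypotheses and is not considered here.
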